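# Oracle Efficiency of Myopic Sampling for Contextual Selection

Claude

*Autonomous unpublished manuscript*

## Contextual Selection

- Each of $M\ge2$ alternatives has an unknown performance $\theta_i(x)$ that depends on covariates $x\in\mathcal X\subset\mathbb R^d$. After $N$ noisy samples, one must name an alternative for every $x$.
- Zhang (2019) and Ding et al. (2022) prove that the myopic strategy, also called the integrated knowledge gradient, is consistent. Posterior variances vanish, posterior means converge, and the selection becomes correct. Their theorem gives no rate and no comparison with other strategies.
- **Goal:** find how fast these three limits are reached, and how far the strategy is from the best possible one.

We study the strategy unchanged, with no forced exploration.

- For smooth nondegenerate Gaussian priors, stationary or not, its asymptotic opportunity cost is within a factor $e/(e-1)$ of an oracle design that knows the decision boundary. No strategy asymptotically beats this oracle.
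- The factor is $1$ for a single covariate and for finite-rank priors. For infinitely smooth kernels it is $1$ along almost all budgets.
- For Matérn priors the cost has the optimal order $N^{-2\nu/(2\nu+d-1)}$ in probability. When $\nu+d/2$ is an integer, the posterior variance decays only like $(\log N)^{-1/2}$, and we find its exact limiting profile.

## Related Literature

- Myopic sampling on continuous domains
  - Pearce and Branke (2018) also integrate the knowledge gradient over contexts.
  - Bect et al. (2019) prove consistency for general one-step strategies. The martingale facts in our Step 1 follow them.
  - Takeno (2026) proves rates for a regularized variance criterion, and lists finite-sample analysis of the knowledge gradient for Gaussian processes as open.
- Rates for other contextual strategies
  - Li, Gao, and Du (2022) treat randomly drawn covariates.
  - Li, Mehta, et al. (2022) analyze a confidence-bound strategy. Their bound is uniform in $x$. For Matérn priors it is $N^{-\nu/(2\nu+d)}$ up to logarithms, with less than half the exponent obtained here for the integrated cost.
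- Knowledge gradient without covariates
  - Ryzhov (2016) and Li and Gao (2022) determine its sampling ratios for finitely many independent alternatives. Theorem 3 is a continuum counterpart.
- Greedy design for estimation
  - Kujala (2015) and arXiv:2502.06076 prove asymptotic optimality of one-step rules in parametric models.
  - Mussmann (2026) bounds the risk of greedy linear regression design through the *reciprocal* risk. Our Lemma 4 and the factor $e/(e-1)$ are a version of that mechanism. There the objective is a fixed quadratic form. Here it is nonlinear and concentrates on an unknown surface whose estimate moves with the data.

## Nonparametric Bayesian Formulation

The $\theta_i$ are independent Gaussian processes. A sample at $(i,x)$ returns $\theta_i(x)$ plus independent $\mathcal N(0,\lambda_i(x))$ noise. Given the data $\mathcal F^n$, the $\theta_i$ are independent Gaussian processes with means $\mu_i^n$ and covariances $k_i^n$. Write $s_i^n(x)^2=k_i^n(x,x)=\mathrm{Var}^n[\theta_i(x)]$.

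Let $\hat\imath_n(x)$ maximize $\mu_i^n(x)$, and let $\gamma$ be the density of the covariates. The opportunity cost is

$$L_n=\int_{\mathcal X}\ell_n\,\gamma\,dx,\qquad \ell_n(x)=\max_i\theta_i(x)-\theta_{\hat\imath_n(x)}(x).$$

For $f=(f_1,\dots,f_M)$, put $g_i^f=f_i-\max_{j\ne i}f_j$. Here and below, the superscript $f$ is omitted when $f=\theta$ and is written $n$ when $f=\mu^n$.

## Myopic Sampling Strategy

Let $\zeta$ be standard normal and $\Psi(g,u)=\mathbb E(u\zeta-|g|)_+$. A sample at $(i,x)$ raises $\int\max_j\mu_j^n\,\gamma$ in expectation by

$$G_n(i,x)=\int_{\mathcal X}\Psi\big(g_i^n(v),\tilde\sigma_i^n(v,x)\big)\gamma(v)\,dv,\qquad \tilde\sigma_i^n(v,x)=\frac{k_i^n(v,x)}{\sqrt{k_i^n(x,x)+\lambda_i(x)}}.$$

The myopic strategy samples a maximizer $(a^n,v^n)$, with ties broken measurably. Write $G_n$ for the maximum and $u_n=\tilde\sigma_{a^n}^n(\cdot,v^n)$. The sample lowers $k^n_{a^n}$ by $u_n\otimes u_n$.

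## Oracle Benchmark

Let $\rho_{ij}^f$ be surface measure on $\{x\in\mathcal X:f_i=f_j=\max_lf_l\}$, weighted by $\gamma/(2|\nabla f_i-\nabla f_j|)$. For $d=1$, surface measure is counting measure. Put $\rho_i^f=\sum_{j\ne i}\rho_{ij}^f$.

A *design* $\xi=(\xi_i)$ consists of finitely supported nonnegative measures on $\mathcal X$. Mass $w$ at $(i,x)$ stands for a sample with noise variance $\lambda_i(x)/w$. Let $|\xi|$ be the total mass and $k_i^\xi$ the resulting posterior covariance. Define

$$F_n=\sum_i\int (s_i^n)^2\,d\rho_i,\qquad \Phi(t)=\inf_{|\xi|\le t}\sum_i\int k_i^\xi(x,x)\,d\rho_i(x).$$

We will see that $F_n$ is the leading-order mean of $L_n$. Thus $\Phi$ is the cost of the best design chosen with knowledge of the true boundary.

If $H_i$ is the reproducing kernel Hilbert space of $k_i^0$, then

$$k_i^\xi(x,x)=\max_{u\in H_i}\Big\{2u(x)-\|u\|_{H_i}^2-\int u^2\lambda_i^{-1}d\xi_i\Big\}.\tag{1}$$

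Hence $\Phi(t)$ is nonincreasing and $t\Phi(t)$ is nondecreasing. Also $F_n\ge\Phi(n)$ by definition.

Let $\mathcal B$ be the event that no single alternative is best on all of $\mathcal X$.

## Asymptotic Analysis

**Theorem 1.** *The myopic strategy has the following properties.*

1. $\sup_x\mathrm{Var}^N[\theta_i(x)]=O((\log N)^{-1/2})$ *a.s.*
2. $\sup_x|\mu_i^N(x)-\theta_i(x)|=O((\log N)^{-1/4}\sqrt{\log\log N})$ *a.s.*
3. *Almost surely off $\mathcal B$, $L_N=0$ eventually. Almost surely on $\mathcal B$, $L_N=O(\Phi(N)\log\log N)$, and for every $T>0$,*
$$\Phi(N)\le F_N\le(1+o(1))\frac{\Phi(TN)}{1-e^{-1/T}}.\tag{2}$$
4. *Let $L_N'$ be the cost of any sampling strategy and terminal rule, possibly randomized and dependent on $N$. For every $K>0$,*
$$\limsup_N\mathbb E\Big[\frac{L_N}{\Phi(N)}\wedge K\,\Big|\,\mathcal B\Big]\le\frac e{e-1},\qquad \liminf_N\mathbb E\Big[\frac{L'_N}{\Phi(N)}\wedge K\,\Big|\,\mathcal B\Big]\ge1-\frac3{2K}.\tag{3}$$

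*The assumptions are:*

- **(A1)** *$\mathcal X$ is a box, and $\gamma,\lambda_i$ are positive and continuous.*
- **(A2)** *Each $\theta_i$ has $C^1$ paths, and $\mathbb E|\nabla\theta_i(x)-\nabla\theta_i(x')|^2\le C|x-x'|^{2\beta}$ for some $\beta\in(1-1/d,1]$.*
- **(A3)** *The vector $(\theta_i(x),\nabla\theta_i(x))$ has nonsingular covariance for all $i,x$.*

With $C^2$ prior means, these assumptions cover Gaussian kernels, Matérn kernels with $\nu>2-1/d$, and nondegenerate linear models with an intercept. Assumption (A3) gives $\mathbb P(\mathcal B)>0$. Truncating at $K$ and then letting $K\to\infty$ is the usual definition of asymptotic risk. Assumptions (A1)–(A3) remain in force below.

**Theorem 2.**

1. *If $d=1$, or if all $k_i^0$ have finite rank, then $F_N/\Phi(N)\to1$ a.s. on $\mathcal B$, and (3) holds with $1$ in place of $e/(e-1)$.*
2. *If all $k_i^0$ are $C^\infty$, then (3) holds with $1$ in place of $e/(e-1)$ along a deterministic set of budgets of logarithmic density one.*
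3. *If all $k_i^0$ are Matérn with smoothness $\nu$, then $\Phi(t)\asymp t^{-\alpha}$ a.s. on $\mathcal B$, where $\alpha=2\nu/(2\nu+d-1)$.*

**Theorem 3.** *Let all $k_i^0$ be isotropic Matérn kernels with smoothness $\nu$, where $\nu+d/2$ is an integer. Put*

$$V_i(x)=|g_i(x)|\sqrt{\frac{\lambda_i(x)}{2(1+\alpha)}}.$$

*Then, on $\mathcal B$:*

1. *Almost surely, $\sqrt{\log N}\,\mathrm{Var}^N[\theta_i(\cdot)]-V_i$ tends to zero in $L^1(\mathcal X)$, and its positive part tends to zero uniformly.*
2. *$\sqrt{\log N}\int(\mu_i^N-\theta_i)^2dx\to\int V_i\,dx$ in probability.*

## Proof of Theorem 1

Write $\|\cdot\|$ for the $C^1(\mathcal X)$ norm. In pathwise statements, constants may depend on the realization.

### Step 1: Global convergence

The $C^1$-valued martingale $\mu^n=\mathbb E[\theta|\mathcal F^n]$ converges a.s., since $\mathbb E\|\theta\|<\infty$. Telescoping gives

$$\mathbb E\sum_nG_n\le\mathbb E\int(\max_i\theta_i-\max_i\mu_i^0)\gamma<\infty.$$

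Each $\tilde\sigma_i^n(\cdot,x)$ is the posterior covariance of $\theta_i$ with a variable of unit variance. By (A2), these functions are uniformly bounded in $C^{1,\beta}$.

Put $y=\tilde\sigma_i^n(x,x)$. Within distance $c\varepsilon y$ of $x$ we have $\tilde\sigma_i^n(\cdot,x)\ge(1-\varepsilon)y$ and $|g_i^n|\le|g_i^n(x)|+\varepsilon y$. Also $\Psi(g,u)\ge u\,\mathbb P(\zeta\ge1+|g|/u)$ for $u>0$. After renaming $\varepsilon$, this gives

$$G_n\ge c_\varepsilon\,y^{d+1}\exp\Big(-(1+\varepsilon)\frac{g_i^n(x)^2}{2y^2}\Big)\quad\text{for all }i,x.\tag{4}$$

For large $N$, some $n\in[N/2,N]$ has $G_n\le1/N$. At that time, (4) forces $y=O((\log N)^{-1/2})$ uniformly. Variances decrease with time, so part 1 follows. In particular $\|\mu^n-\theta\|\to0$.

Set $\mu^\infty=\theta$ and $e_{i,m}(x)=\sup_{m\le n\le\infty}|\mu_i^n(x)-\mu_i^m(x)|$. The supremum norm and Lipschitz constant of $e_{i,m}$ tend to zero. Doob's inequality gives

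$$\mathbb E[e_{i,m}(x)^p\mid\mathcal F^m]^{1/p}\le2\sqrt p\,s_i^m(x),\qquad p\ge2.\tag{5}$$

**From now on, $m$ denotes a power of $2$.** Apply (5) and Markov's inequality with $p=(d+2)\log\log m$ on a grid of mesh $1/\log m$. Borel–Cantelli and part 1 yield part 2.

We need two more consequences. Difference quotients show that $\|u\|\le C\|u\|_\infty^{\beta/(1+\beta)}$ on bounded subsets of $C^{1,\beta}$, also for Hilbert-valued $u$. Applied to the centered posterior process, this gives

$$\eta_n^2:=\sup_{i,x}\big\{s_i^n(x)^2+\operatorname{tr}\mathrm{Cov}^n[\nabla\theta_i(x)]\big\}=O((\log n)^{-c})\tag{6}$$

for some $c>0$. Each $s_i^n$ is $\eta_n$-Lipschitz, and $\|\tilde\sigma_i^n(\cdot,x)\|\le2\eta_n$.

Next, $\sum_n\int u_n^2<\infty$ by telescoping, and $\|u_n\|_\infty^{d+2}\le C\int u_n^2$ by the Lipschitz bound. So $\sum_n\|u_n\|^p<\infty$ for some $p$. Call $n$ *regular* if $\|u_n\|\le1/(6\log n)$. All but $O((\log N)^p)$ of the times $n\le N$ are regular.

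### Step 2: Coordinates near the boundary

**Lemma 1.** *Almost surely, the following holds for every face $A$ of $\mathcal X$, including $\mathcal X$ itself, and every set $I\ni i$ of $q+1\ge2$ alternatives. The map $h=(\theta_j-\theta_i)_{j\in I\setminus i}$, restricted to $A$, has a derivative of rank $q$ at each of its zeros.*

*Proof.* We use a covering argument of Bulinskaya type; see Azaïs and Wschebor (2009). Let $p=\dim A$ and $b\in(1-1/d,\beta)$. The paths are $C^{1,b}$ by Kolmogorov's criterion, so we may restrict to an event on which their $C^{1,b}$ norms are bounded.

A degenerate zero produces a point $x$ in an $\varepsilon$-net of $A$, and a vector $a$ in an $\varepsilon^b$-net of the unit sphere of $\mathbb R^q$, such that

$$|h(x)|\le C\varepsilon,\qquad |a^\top Dh(x)|\le C\varepsilon^b.$$

If $q>p$, the first condition holds somewhere on the net with probability $O(\varepsilon^{q-p})$. If $q\le p$, (A3) and a union bound give probability

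$$O(\varepsilon^{-p-b(q-1)}\varepsilon^{q+bp})=O(\varepsilon^{\,b(p-q+1)-(p-q)}).$$

Both exponents are positive. Let $\varepsilon\to0$. ∎

Suppose the set $I$ of best alternatives at $x_0$ has size $q+1\ge2$. By Lemma 1, the $q$ differences, together with $d-q$ Cartesian coordinates, form a chart near $x_0$. The Cartesian coordinates can be chosen to include all those whose box constraints are active at $x_0$.

Extend functions past $\mathcal X$ by a bounded $C^1$ extension operator. For all $f$ in a small $C^1$-neighborhood $\mathcal U$ of $\theta$, the same recipe then gives uniformly bi-Lipschitz charts. On these charts, alternatives outside $I$ trail those in $I$ by a fixed margin. Finitely many charts, even after shrinking, cover all ties for the best.

The charts show that a tie for the best occurs exactly on $\mathcal B$, and that $\sum_i\rho_i$ is then finite and nonzero. Off $\mathcal B$, uniform convergence gives $L_N=0$ eventually. On $\mathcal B$, (1) gives $\Phi>0$, so $F_n\ge\Phi(1)/n$. We work on $\mathcal B$ from here on.

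**Lemma 2.** *There is $\delta>0$ with the following property. For each $f\in\mathcal U$ and each $i$, there are a finite measure $\kappa_i^f(dz)$ and curves $r\mapsto z_r\in\mathcal X$, $|r|\le\delta$, of speed at most $C$, such that:*

- (a) *$g_i^f(z_r)=r$, and the best competitor of $i$ is constant along almost every curve.*
- (b) *For $f'\in\mathcal U$, the function $g_i^{f'}(z_r)-r$ has supremum norm and Lipschitz constant at most $C\|f'-f\|$.*
- (c) *The map $z\mapsto z_0$ sends $\kappa_i^f$ to $\rho_i^f$.*
- (d) *The map $(z,r)\mapsto z_r$ sends $2\kappa_i^f\otimes dr$ to a measure with density $(1+o(1))\gamma(x)$, uniformly as $|g_i^f(x)|+\|f-\theta\|\to0$.*

*Proof.* Take a continuous partition of unity $(\chi_c)$ near $\{g_i=0\}$, compactly supported in charts with $i\in I$. In each chart use coordinates $(r,y)$. Here $r=g_i^f$, and $y$ lists the Cartesian coordinates and the differences within $I\setminus i$. This change of coordinates preserves volume.

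Take the curves $y=\text{const}$. For small $\delta$ they stay in the chart and in $\mathcal X$. Along them, $f_i-f_j=r+\text{const}$ for $j\in I\setminus i$, which gives (a) and (b).

Let $J$ be the Jacobian of the inverse chart. Define $\kappa_i^f$ as the disjoint union of the measures $\frac12(\chi_c\gamma J)(0,y)\,dy$. The coarea formula gives (c). The density in (d) is $\sum_c(\chi_c\gamma J)(0,y)/J(r,y)$, which tends to $\gamma$ by uniform continuity. ∎

For large $n$, (b) shows that each curve based at $\theta$ contains exactly one zero of $g_i^n$, at a parameter $r_n(z)$. Uniformly over continuous $h\ge0$,

$$\int h\,d\rho_i^n=(1+o(1))\int h(z_{r_n(z)})\,d\kappa_i.\tag{7}$$

To see this, evaluate $(4\varepsilon)^{-1}\int_{|g_i^n|\le\varepsilon}h\gamma$ once with the curves based at $\mu^n$ and once with those based at $\theta$. Then let $\varepsilon\downarrow0$.

Strictly between $0$ and $r_n(z)$, the functions $g_i$ and $g_i^n$ have opposite signs, so $\ell_n(z_r)\ge|r|$. Hence, for any set $S$ of large times,

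$$\sum_i\int\sup_{n\in S}r_n^2\,d\kappa_i\le C\int\sup_{n\in S}\ell_n\,\gamma\,dx.\tag{8}$$

### Step 3: Gains and costs are nearly quadratic

Boundary expansions of excess risk are familiar in classification (e.g., Samworth, 2012). We need a version whose *relative* error is uniform in the perturbation.

Let $i^f(x)$ be the best alternative under $f$. For vector-valued $u$, define

$$D(f,u)=\int\big[\max_j(f+u)_j-(f+u)_{i^f}\big]\gamma,\qquad Q_f(u)=\sum_{i<j}\int(u_i-u_j)^2d\rho_{ij}^f.$$

**Lemma 3.** *As $\|f-\theta\|+\|u\|\to0$, we have $D(f,u)=(1+o(1))Q_f(u)$. For scalar $u$, in the same limit,*

$$(1-o(1))\int u^2d\rho_i^f\le\int\Psi(g_i^f,u)\gamma\le(1+o(1))\int u^2d\rho_i^f+e^{-1/(2\|u\|)}.$$

*Proof.* If $w$ is $\varepsilon$-Lipschitz along a curve, then $(w(z_r)-|r|)_+$ lies between $(w(z_0)-(1\pm\varepsilon)|r|)_+$. When $w$ is also small, its integral over either half of the curve is therefore

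$$\tfrac12(1+O(\varepsilon))\,w(z_0)_+^2.\tag{9}$$

For scalar $u$, apply (9) and Lemma 2 to $w=\zeta u$ on the event $|\zeta|\le\|u\|^{-1/2}$. This event contributes $(1+o(1))\int u^2d\rho_i^f$. Its complement contributes between $0$ and $e^{-1/(2\|u\|)}$.

For vector $u$, the integrand of $D$ is a.e. equal to $\max_jh_j$, where

$$h_j=\mathbf 1\{g_j^f<0\}\,(u_j-u_{i^f}-|g_j^f|)_+.$$

Apply (9) on the negative halves of the curves of $j$, where $i^f$ is constant. This gives $\sum_j\int h_j\gamma=(1+o(1))Q_f(u)$. Since

$$0\le\sum_jh_j-\max_jh_j\le\sum_{j<l}h_j\wedge h_l,$$

it remains to bound the overlaps.

An overlap in the region $i^f=i$ lies in a shrunken chart with $i,j,l\in I$. Use coordinates $r=f_i-f_j\ge0$ and $r'=f_i-f_l\ge0$, and let $y$ list the other differences from $f_i$ and the Cartesian coordinates.

Fix $y$. Let $a$ be the larger of $|u_j-u_i|$ and $|u_l-u_i|$ at $(0,0,y)$, say the first. On the overlap, $r$, $r'$ and $h_j\wedge h_l$ are all at most $2a$. So its integral over $(r,r')$ is at most $8a^3$.

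On the other hand, $|u_j-u_i|\ge a/2$ on the segment $r=0$, $0\le r'\le ca/\|u\|$. This segment lies in the boundary between $i$ and $j$, and it stays in the chart when $c$ is small. Thus

$$a^3\le C\|u\|\int(u_j-u_i)^2(0,r',y)\,dr'.$$

Integrating over $y$ bounds the overlap by $C\|u\|Q_f(u)$. ∎

### Step 4: The estimated boundary moves little

Put

$$P_n=\sum_i\int(s_i^n)^2d\rho_i^n,\qquad R_m^2=\sum_i\int\sup_{n\ge m}r_n^2\,d\kappa_i,\qquad Y_m=\sum_i\int e_{i,m}^2\,d\rho_i^m.$$

The measures $\rho_i^m$ are $\mathcal F^m$-measurable and eventually finite. When they are finite, (5) and Minkowski's inequality bound the conditional $L^p$ norm of $Y_m$ by $8pP_m$. Take $p=2\log\log m$. Markov's inequality and Borel–Cantelli give $Y_m=O(P_m\log\log m)$.

Fix $x$ and let $i=\hat\imath_m(x)$. Suppose $j\ne i$ is best under some $\mu^n$ with $m\le n\le\infty$. Then $|g_j^m|\le e_{i,m}+e_{j,m}$ and $|\theta_j-\theta_i|\le2(e_{i,m}+e_{j,m})$. Therefore

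$$\sup_{n\ge m}\ell_n\le2\sum_{j\ne i}(e_{i,m}+e_{j,m})\,\mathbf 1\{|g_j^m|\le e_{i,m}+e_{j,m}\}.$$

Integrate along the curves based at $\mu^m$. Since the $e_{j,m}$ are small and have small Lipschitz constants, the integral is at most $CY_m$. By (7), $P_m\le C(F_m+\eta_m^2R_m^2)$. Together with (8), this gives

$$R_m^2\le C\int\sup_{n\ge m}\ell_n\,\gamma\le C'(F_m+\eta_m^2R_m^2)\log\log m.$$

By (6), $\eta_m^2\log\log m\to0$, so the last term can be absorbed. We obtain

$$\sup_{n\ge m}L_n=O(F_m\log\log m),\qquad \eta_m^2R_m^2=o(F_m),\qquad \sup_{n\ge m}|P_n-F_n|=o(F_m).\tag{10}$$

The third claim follows from the second, (7), and the Lipschitz bound on $s_i^n$.

### Step 5: Comparison with the oracle

**Lemma 4.** *Let $A_\xi$ be the sum defining $P_n$ after a design with $|\xi|\le t$ is added to the data, with the measures $\rho_i^n$ held fixed. Then*

$$A_\xi\ge\frac{P_n^2}{P_n+t\Gamma_n},\qquad \Gamma_n=\max_{i,x}\int\frac{k_i^n(v,x)^2}{\lambda_i(x)}\,d\rho_i^n(v).$$

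*Proof.* Apply (1) for the kernel $k_i^n$, at the point $v$, with $u=c\,k_i^n(v,\cdot)$. Integrating over $v$ and summing over $i$ gives $A_\xi\ge2cP_n-c^2(P_n+t\Gamma_n)$. Maximize over $c$. ∎

Lemma 3 and (6) give $G_n\ge(1-o(1))\Gamma_n$. After $\xi$ is added, the posterior standard deviation is $\eta_m$-Lipschitz and at most $k_i^\xi(x,x)^{1/2}$. So (7) and (10) give $\inf_\xi A_\xi\le(1+o(1))\Phi(t)+o(F_m)$. Hence, uniformly in $n\ge m$ and $t>0$,

$$G_n\ge(1-o(1))\frac{P_n}{t}\Big(\frac{P_n}{(1+o(1))\Phi(t)+o(F_m)}-1\Big)_+.\tag{11}$$

In the other direction, we claim that for $m\le n_1<n_2$,

$$\sum_{n\in[n_1,n_2)\text{ regular}}G_n\le F_{n_1}-F_{n_2}+o(F_m).\tag{12}$$

For regular $n$, Lemma 3 and (7) give

$$G_n\le(1+o(1))\int u_n(z_{r_n})^2d\kappa_{a^n}+n^{-3}.$$

The terms $n^{-3}$ sum to $o(F_m)$. With $z_0$ in place of $z_{r_n}$, the integrals over all $n\in[n_1,n_2)$ sum to exactly $F_{n_1}-F_{n_2}$.

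To control this replacement, put $R(z)=\sup_{n\ge m}|r_n(z)|$. Cauchy–Schwarz and telescoping of the gradient covariance give

$$\sum_{n\ge m:\,a^n=i}\big(u_n(z_{r_n})-u_n(z_0)\big)^2\le CR\int_{-R}^R\sum_{n\ge m:\,a^n=i}|\nabla u_n(z_r)|^2dr\le C'\eta_m^2R^2.$$

Minkowski's inequality and (10) now prove (12).

*The order of $F_N$.* Suppose $F_{2m}>\max\{F_m/4,\,200\,\Phi(m)\}$ for a large $m$. Then $P_n\ge F_m/5$ on $[m,2m)$. With $t=m$, the inner denominator in (11) is at most $F_m/100$. Thus $G_n\ge3F_m/m$ throughout this interval, which contradicts (12).

Since $\Phi(2m)\ge\Phi(m)/2$, it follows that

$$\frac{F_{2m}}{\Phi(2m)}\le\max\Big\{\frac{F_m}{2\Phi(m)},\,400\Big\}$$

for all large $m$. Hence $F_N\asymp\Phi(N)$. Now (10) gives $L_N=O(\Phi(N)\log\log N)$ and $P_N\sim F_N$.

*The constant.* The nonincreasing functions $\tau\mapsto F_{\lfloor\tau N\rfloor}/\Phi(TN)$ are locally bounded above and away from zero on $(0,\infty)$. By Helly's theorem, every subsequence has a further subsequence converging pointwise to some $\varphi$.

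For $0<a<b$, use (11) and (12) with $t=TN$ and the largest $m\le aN$. Here $F_m=O(\Phi(TN))$, so the error terms vanish in the limit:

$$\varphi(a)-\varphi(b)\ge\frac{b-a}{T}\,\varphi(b)(\varphi(b)-1)_+.$$

Thus $y=1/\varphi$ satisfies $y'\ge(1-y)/T$ a.e. The positive nondecreasing function $e^{\tau/T}y(\tau)$ then has derivative at least $e^{\tau/T}/T$ a.e. Integrating over $(0,1)$ gives $y(1)\ge1-e^{-1/T}$. This proves (2) and completes part 3.

### Step 6: Comparison with every strategy

Put $W_N=Q_{\mu^N}(\theta-\mu^N)/P_N$ when the $\rho_i^N$ are finite and $P_N>0$. Put $W_N=1$ otherwise. Given $\mathcal F^N$, the numerator is a nonnegative Gaussian quadratic form. Its mean is $P_N$, by independence of the alternatives. Hence

$$\mathbb E[W_N|\mathcal F^N]=1,\qquad \mathbb E[W_N^2|\mathcal F^N]\le3.$$

By Lemma 3,

$$L_N=D(\mu^N,\theta-\mu^N)=(1+o(1))P_NW_N.\tag{13}$$

Since $\mathbb P(\mathcal B|\mathcal F^N)\to\mathbf 1_{\mathcal B}$ in $L^2$, we have $\mathbb E[W_N\mathbf 1_{\mathcal B}]\to\mathbb P(\mathcal B)$. Together with $P_N\sim F_N$ and (2) for $T=1$, this proves the first half of (3).

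Now take any competitor and give it $\lfloor\sqrt N\rfloor$ free samples. Take them from the start of a fixed list in which each pair $(i,x)$, with $x$ in a countable dense set, appears infinitely often. Let $\mathcal G^N$ be the information in the free samples. For the rest of this step, all posterior notation refers to the combined data.

Martingale convergence gives

$$\mathbb E\|\theta-\mu^N\|\le2\,\mathbb E\big\|\theta-\mathbb E[\theta|\mathcal G^N]\big\|\to0.$$

Since the posterior is Gaussian, $\eta_N\to0$ in probability. Also $\mathbb P(\mathcal B|\mathcal F^N)\to\mathbf 1_{\mathcal B}$ in $L^2$.

Relations (7) and (13), and (8) for a single time, use only closeness in $C^1$. They therefore hold here in probability, and they give

$$\sqrt{F_N}\le(1+o_p(1))\sqrt{P_N}+C\eta_N\sqrt{L_N}=(1+o_p(1))\sqrt{P_N}.$$

Since $F_N\ge\Phi(N+\sqrt N)\sim\Phi(N)$, we get $P_N\ge(1-o_p(1))\Phi(N)$.

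Let $u=\theta-\mu^N$. Let $L^\pm$ be the cost of the competitor's rule if the performances were $\mu^N\pm u$, so that $L^+=L'_N$. Given $\mathcal F^N$, the two costs have the same law. Moreover,

$$L^++L^-\ge D(\mu^N,u)+D(\mu^N,-u)=(2+o_p(1))P_NW_N.$$

Choose events $\mathcal B_N\in\mathcal F^N$ on which $0<P_N<\infty$, with $\mathbb P(\mathcal B_N\triangle\mathcal B)\to0$. Subadditivity of $x\mapsto x\wedge K$ gives

$$\mathbb E\Big[\frac{L^+}{P_N}\wedge K;\mathcal B_N\Big]\ge\mathbb E\Big[W_N\wedge\frac K2;\mathcal B_N\Big]-o(1)\ge\Big(1-\frac3{2K}\Big)\mathbb P(\mathcal B)-o(1).$$

The last step uses $x\wedge c\ge x-x^2/(4c)$. This proves the second half of (3). ∎

## Proof of Theorem 2

*Part 1.* If $d=1$, divide the budget equally among the finitely many atoms of the $\rho_i$. In the finite-rank case, divide it among finitely many points that determine each $\theta_i$. In both cases the nondecreasing function $t\Phi(t)$ is bounded, so $\Phi(TN)/\Phi(N)\to1/T$. Let $T\to\infty$ in (2), and repeat the first half of Step 6.

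*Part 3.* Partition $\mathcal X$ into cells with sides of order $h$. Only $O(h^{1-d})$ cells meet the decision boundary. In each of them, place rescaled nodes of a fixed interpolation formula that reproduces polynomials of degree below $q$, where $q>\nu$.

The spectral density satisfies $S(\omega)\asymp(1+|\omega|)^{-2\nu-d}$. So the mean-square interpolation error of the centered process is at most

$$C\int\min\{1,(h|\omega|)^{2q}\}S(\omega)\,d\omega=O(h^{2\nu}).$$

Equal allocation to the nodes gives $\Phi(t)\le C(h^{2\nu}+h^{1-d}/t)$.

For the lower bound, use multiples of a bump of radius $h$ in (1). This gives $k_i^\xi(x,x)\ge c/(h^{-2\nu}+\xi_i(B(x,h)))$. Since $\rho_i(B(x,h))\le Ch^{d-1}$, Fubini's theorem and Jensen's inequality give $\Phi(t)\ge c/(h^{-2\nu}+th^{d-1})$. Take $h=t^{-1/(2\nu+d-1)}$ in both bounds.

*Part 2.* For $C^\infty$ kernels, Taylor's formula gives mean-square interpolation error $O(h^{2q})$ for every $q$. Hence $\psi(\tau)=\log(e^\tau\Phi(e^\tau))$ is $o(\tau)$. It is also nondecreasing and $1$-Lipschitz. For fixed $T>1$, the average of $\psi(\tau+\log T)-\psi(\tau)$ over $[0,\log N]$ therefore tends to zero.

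Using (2) and then letting $T\to\infty$, we obtain

$$\frac1{\log N}\sum_{n\le N}\frac1n\log\frac{F_n}{\Phi(n)}\to0\quad\text{a.s. on }\mathcal B.$$

By dominated convergence, the nonnegative numbers $\mathbb E[1\wedge\log(F_n/\Phi(n))\mid\mathcal B]$ also have logarithmic average zero. They thus tend to zero along a set of logarithmic density one. Along that set $F_N/\Phi(N)\to1$ in probability, which suffices for Step 6. ∎

## Proof of Theorem 3

Fix $i$ and omit it from the notation. Put $b=\nu+d/2$.

### Step 1: The upper bound

Use (11) with the largest $m\le n$ and $t=Tn$, where $T$ is so large that $\Phi(Tn)\le\Phi(n)/2$. This gives

$$G_n\ge cn^{-1-\alpha}\quad\text{for all large }n.\tag{14}$$

By (12), some $n\in[N/2,N]$ has $G_n\le CN^{-1-\alpha}$. Apply (4) at that time. For each $x$, either $y\le\varepsilon/\sqrt{\log N}$, or

$$(1+\varepsilon)\frac{g^n(x)^2}{2y^2}\ge(1+\alpha-o(1))\log N.$$

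Now $s^N(x)^2\le s^n(x)^2=(1+o(1))\sqrt{\lambda(x)}\,y$, and $\varepsilon$ is arbitrary. Hence, uniformly in $x$,

$$\sqrt{\log N}\,s^N(x)^2\le V(x)+o(1).\tag{15}$$

### Step 2: Sampled points attain the upper bound

Let $U\subset\mathcal X$ be an open ball of fixed radius, centered at $x$. Let $w$ be a linear combination of the functions $k^n(v,\cdot)$ with $v\notin U$. We first show that

$$|w(x)|\le C\,s^n(x)\,\|w\|_{L^2(U)},\tag{16}$$

where $C$ depends only on the radius and the prior. The argument is Caccioppoli's energy estimate.

Let $\xi$ be the realized design for this alternative. Because $b$ is an integer, $k^n$ is the reproducing kernel of

$$\langle w,w'\rangle_n=\sum_{j=0}^bc_j\int_{\mathbb R^d}\nabla^jw\cdot\nabla^jw'+\int ww'\lambda^{-1}d\xi,\qquad c_j>0.$$

Take a smooth cutoff $0\le\chi\le1$ supported in $U$, with $\chi(x)=1$. Put $E_j=\|\chi^j\nabla^jw\|_{L^2(U)}$. The reproducing property gives $\langle w,\chi^{2b}w\rangle_n=0$. By Leibniz's rule,

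$$c_bE_b^2+\int\chi^{2b}w^2\lambda^{-1}d\xi\le C\sum_{l<j\le b}E_lE_j.$$

Integration by parts gives $E_j^2\le CE_{j-1}(E_j+E_{j+1})$ for $1\le j<b$. By induction, $E_j\le\varepsilon E_b+C_\varepsilon E_0$ for $j<b$. It follows that $\|\chi^bw\|_n\le CE_0$. Since $|w(x)|\le s^n(x)\|\chi^bw\|_n$, this proves (16).

By (16) and the Riesz representation theorem, there is a function $\phi$ with $\|\phi\|_{L^1(U)}\le Cs^n(x)$ such that

$$\tilde\sigma^n(v,x)=\int_U\tilde\sigma^n(v,x')\phi(x')\,dx'\qquad\text{for all }v\notin U.$$

For large $n$, $\|\phi\|_{L^1}\le1/2$. The function $\Psi(g,\cdot)$ is convex, even, and zero at zero. By Jensen's inequality, the points $v\notin U$ contribute at most $G_n/2$ to $G_n(i,x)$.

If $(i,x)$ is sampled at time $n$, then $U$ must contribute at least $G_n/2$. Use (14) and $\Psi(g,u)\le|u|e^{-g^2/(2u^2)}$. Some $v\in U$ then satisfies

$$s^n(v)\,s^n(x)\ge|k^n(v,x)|\ge(1-o(1))\,|g^n(v)|\sqrt{\frac{\lambda(x)}{2(1+\alpha)\log n}}.$$

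Bound $s^n(v)$ by (15), let $n\to\infty$, and then let the radius tend to zero. For samples of this alternative in any compact subset of $\operatorname{int}\mathcal X\setminus\{g=0\}$, we obtain

$$\sqrt{\log n}\,s^n(v^n)^2\ge V(v^n)-o(1).\tag{17}$$

### Step 3: The variance is locally flat

Fix a closed cube $\mathcal C\subset\operatorname{int}\mathcal X\setminus\{g=0\}$ on which $V$ is within a factor $1\pm\varepsilon$ of a constant $V_0$. Put

$$\tau_n=\frac{V_0}{\sqrt{\log n}},\qquad p_n=\frac1{|\mathcal C|}\sum_{t<n:\,a^t=i,\,v^t\in\mathcal C}\frac1{\lambda(v^t)}.$$

Write $k^0(x,x')=(2\pi)^{-d}\int S(\omega)e^{\mathrm i\omega\cdot(x-x')}d\omega$, and define

$$\mathcal I(p)=(2\pi)^{-d}\int\log(1+pS(\omega))\,d\omega.$$

As $p\to\infty$, scaling gives $\mathcal I(p)\sim cp^{d/(2b)}$ and $p\,\mathcal I'(p)\sim\frac d{2b}\mathcal I(p)$. We claim that $p_n\to\infty$ and

$$\frac1{|\mathcal C|}\int_{\mathcal C}(s^n)^2\ge(1-o(1))\,\mathcal I'(p_n),\tag{18}$$

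$$\sum_{t<n:\,a^t=i,\,v^t\in\mathcal C}\log\Big(1+\frac{s^t(v^t)^2}{\lambda(v^t)}\Big)\le(1+o(1))\,|\mathcal C|\,\mathcal I(p_n).\tag{19}$$

For (18), take $u\in C_c^\infty$. Average (1) over the translates $u(\cdot-x)$, $x\in\mathcal C$, that are supported in $\mathcal C$. If these $x$ fill a fraction $\vartheta$ of the cube, the left side of (18) is at least

$$\vartheta\big(2u(0)-\|u\|_H^2\big)-p_n\|u\|_{L^2}^2.$$

If $p_n$ were bounded, a small fixed bump would contradict (15). So $p_n\to\infty$.

Now take $u=h^{2\nu}\phi(\cdot/h)$, with $h=p_n^{-1/(2b)}$ and $\phi\in C_c^\infty$ fixed. The lower bound becomes

$$h^{2\nu}\big(2\phi(0)-c_b\|\nabla^b\phi\|_{L^2}^2-\|\phi\|_{L^2}^2+o(1)\big).$$

The supremum over $\phi$ of the limiting bracket is $(2\pi)^{-d}\int(1+c_b|\omega|^{2b})^{-1}d\omega$. This equals $\lim h^{-2\nu}\mathcal I'(p_n)$, which proves (18).

For (19), discard the data outside $\mathcal C$, which can only increase each term. The sum then equals $\log\det(\mathrm{Id}+\Lambda^{-1}\Sigma)$, where $\Lambda$ and $\Sigma$ are the noise and prior covariance matrices of the remaining samples. This is the chain rule used by Srinivas et al. (2010).

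Periodize $k^0$ with a period $a$ slightly larger than the side of $\mathcal C$. The difference from $k^0$ is $C^\infty$ near $\mathcal C\times\mathcal C$. After a smooth cutoff, its double Fourier coefficients decay faster than every power. By diagonal dominance, $k^0$ is therefore dominated on $\mathcal C$, in the positive semidefinite order, by a stationary periodic kernel with coefficients $a^{-d}\tilde S(\omega)$, where $\tilde S\sim S$ at infinity.

Hadamard's inequality in the Fourier basis bounds the log-determinant by

$$\sum_{\omega\in(2\pi/a)\mathbb Z^d}\log\big(1+p_n|\mathcal C|a^{-d}\tilde S(\omega)\big)\sim a^d\,\mathcal I(p_n|\mathcal C|a^{-d}).$$

Letting $a^d\downarrow|\mathcal C|$ proves (19).

We now combine these estimates. The $O(\cdot)$ constants in the rest of this step depend only on $\nu$ and $d$. By (15) and (18), $\tau_t\ge(1-O(\varepsilon))\mathcal I'(p_t)$ for large $t$. By (17) and (19), for large $N$,

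$$\sum_{2\le t<N}\tau_t(p_{t+1}-p_t)\le(1+O(\varepsilon))\,\mathcal I(p_N).$$

Both $\tau_t$ and $\mathcal I'$ are decreasing, and finitely many initial terms are negligible. Hence

$$\int_0^{p_N}\max\{\tau_N,\mathcal I'(p)\}\,dp\le(1+O(\varepsilon))\,\mathcal I(p_N).$$

Subtract $\mathcal I(p_N)=\int_0^{p_N}\mathcal I'$, and keep only the range $p\ge(1-\sqrt\varepsilon)p_N$. This gives $\tau_N\le(1+O(\sqrt\varepsilon))\mathcal I'(p_N)$. By (18),

$$\liminf_N\sqrt{\log N}\int_{\mathcal C}(s^N)^2\ge(1-O(\sqrt\varepsilon))\int_{\mathcal C}V.$$

Such cubes, with disjoint interiors, exhaust $\mathcal X$ up to a null set. Sum over them and let $\varepsilon\to0$. Together with (15), this proves part 1.

### Step 4: The estimation error

Given $\mathcal F^N$, the variable $\int(\mu^N-\theta)^2$ has mean $\int(s^N)^2$ and variance $2\iint(k^N)^2$. By (15) and (16), $\sqrt{\log N}\,k^N(v,x)$ is bounded and tends to zero for interior $x\ne v$. So the conditional variance is $o(1/\log N)$. Chebyshev's inequality and part 1 prove part 2. ∎

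## Concluding Remarks

- The myopic strategy learns the decision rule within a constant factor of the best possible cost. In the setting of Theorem 3, it does so while learning the performances themselves only at a logarithmic rate.
- The guarantees are asymptotic, and their onset depends on the realization. No rate is claimed for the untruncated mean $\mathbb EL_N$.
- Stationarity and positivity of the kernel are no longer needed, but smoothness is. Rough kernels and general compact domains, which the consistency theorem allows, are not covered.
- We leave open whether $e/(e-1)$ can be replaced by $1$ for Matérn priors with $d\ge2$, and whether Theorem 3 holds when $\nu+d/2$ is not an integer.
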